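# DLISTA Without False Positives: A Sharp Threshold at $2s\log N$ Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary Learning ISTA (DLISTA) reconstructs sparse signals when the dictionary must be learned and each sample has its own sensing matrix. Massoli, Louizos and Behboodi (2024) gave conditions under which its layers produce no false positives and reduce the error. For $s$-sparse codes, their conditions force order $s^2$ measurements. We show that, with $N$ atoms and per-sample Gaussian sensing, $(2+o(1))s\log N$ measurements suffice. The guarantee is entrywise, allows a different mismatched incoherent dictionary in each layer, and uses thresholds fixed in advance. We also prove that the constant $2$ is optimal for the whole architecture. With fewer measurements, every choice of dictionaries fails, even if the step sizes and thresholds may depend on both the sensing matrix and the signal. More generally, for polynomial sparsity and subpolynomial depth, the sharp threshold for recovery with at most $F=o(s/\log N)$ false positives is $2s\log(N/(F+1))$.

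## 1 Introduction

In compressed sensing, a signal $f\in\mathbb R^n$ is observed through $y=\Phi f$, where $\Phi\in\mathbb R^{m\times n}$ has few rows. Recovery is possible when $f=\Psi_ox_*$ for a dictionary $\Psi_o\in\mathbb R^{n\times N}$ and a code $x_*$ with at most $s$ nonzero entries. Unfolded networks estimate $x_*$ by running a fixed number of iterations of ISTA (Daubechies et al., 2004) with learned parameters (Gregor & LeCun, 2010).

When $\Psi_o$ is unknown and $\Phi$ varies between samples, each layer can carry its own dictionary. This gives DLISTA. The main theoretical result of Massoli et al. (2024), their Proposition 4.1, says that suitable thresholds keep every iterate inside the true support, and bounds the error of each layer by that of the previous one. It motivates their model A-DLISTA, in which an augmentation network computes step sizes and thresholds from $\Phi$.

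That result has three limitations. Its bound contracts only when $m\gtrsim s^2$. It is informative only when the dictionary mismatch is $O(1/s)$. Its condition on the thresholds involves both $\Phi$ and the unknown error.

**Our Contribution.** We determine how many measurements the two conclusions of that proposition require when each sample has an independent Gaussian sensing matrix, as in the synthetic experiments of Massoli et al.

- We prove that DLISTA has no false positives and converges linearly in $\ell_\infty$, down to the level of the mismatch, from $O(s\log N)$ measurements. The leading constant is $2$ when the atoms are normalized and have coherence $o(1/s)$ (Theorem 4.1).
- We prove a matching lower bound that covers arbitrary layer dictionaries of bounded norm and every possible augmentation network with bounded step sizes (Theorem 4.2).
- We obtain the sharp trade-off $m=2s\log(N/(F+1))$ between measurements and false positives (Corollary 4.3).

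Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Related Works

Support containment for iterative soft thresholding is usually proved through the mutual coherence of the effective matrix $\Phi\Psi$. This is the route of Maleki (2009) and Jiao et al. (2017) for classical iterations, and of Chen et al. (2018), Liu et al. (2019) and Li et al. (2021) for unfolded ones. Aberdam et al. (2021) allow varying models and already obtain $\ell_\infty$ bounds with geometric thresholds. All of these results need $m\gtrsim s^2$. Analyses based on restricted isometries or restricted eigenvalues need only $O(s\log(N/s))$ measurements, but allow order $s$ false positives in each iterate (Xiao & Zhang, 2013; Yang et al., 2014).

The quantity $2s\log N$ is known from other problems. It is the sharp threshold for support recovery by the Lasso minimizer (Wainwright, 2009). It is also sufficient for orthogonal matching pursuit (Fletcher & Rangan, 2012, improving Tropp & Gilbert, 2007). Basis pursuit needs only about $2s\log(N/s)$ measurements (Donoho & Tanner, 2009). Chen et al. (2026) separate fixed from adversarial instances in noisy $\ell_\infty$ recovery, with sample sizes of order $s\log N$ and $s^2$. These works do not control the supports of the layers of an unfolded network, and the Lasso lower bound does not apply to learned parameters.

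Our upper bound uses the leave-one-out method (El Karoui et al., 2013; Ma et al., 2020). We leave out a direction of signal space, since the columns of $\Phi\Psi_t$ are dependent within and across layers. Our lower bound uses Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011), with projected Gaussian vectors completed by independent noise as in Li & Wei (2022). The idea of comparing first-order methods with a Gaussian channel appears in Celentano et al. (2020), for a fixed number of iterations and proportional dimensions. Here the sparsity is sublinear, the depth may grow, and the parameters may depend on the signal.

## 3 Background

### 3.1 Sparse linear inverse problems

From Section 4 onward, $\Phi$ has independent $\mathcal N(0,1/m)$ entries and is independent of the signal. The dictionaries are deterministic. This includes dictionaries trained on independent samples, by conditioning on the training set.

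We write $S=\operatorname{supp}(x_*)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A set in a subscript selects entries of a vector or columns of a matrix. The coherence of a matrix is the largest absolute inner product of two distinct columns.

### 3.2 DLISTA

A network of depth $T$ starts at $x_0=0$ and computes
$$
x_t=\eta_{\theta_t}\big(x_{t-1}+\gamma_t(\Phi\Psi_t)^\top(y-\Phi\Psi_tx_{t-1})\big),\qquad 1\le t\le T. \tag{1}
$$
Here $\Psi_t\in\mathbb R^{n\times N}$, $\gamma_t,\theta_t\ge0$, and $\eta_\theta(a)=\operatorname{sign}(a)(|a|-\theta)_+$ acts entrywise. The *false positives* of a run are the elements of $\bigcup_{t\le T}\operatorname{supp}(x_t)\setminus S$.

Let $A=\Phi\Psi_t$ have columns $A_i$ and coherence $\tilde\mu$. Put $\tilde\delta=\max_i|1-\gamma_t\|A_i\|^2|$, and let $\tilde\mu_2$ be the largest absolute entry of $A^\top\Phi(\Psi_t-\Psi_o)$. For $|S|=s$, Massoli et al. show the following. If
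$$\theta_t\ge\gamma_t(\tilde\mu\|x_{t-1}-x_*\|_1+\tilde\mu_2\|x_*\|_1)$$
for all $t$, then there are no false positives and
$$
\|x_t-x_*\|_1\le\big(\tilde\delta+\gamma_t\tilde\mu(s-1)\big)\|x_{t-1}-x_*\|_1+\gamma_t\tilde\mu_2s\|x_*\|_1+s\theta_t. \tag{2}
$$

If the leading factor is below one, then $A$ has coherence below $1/(s-1)$ after its columns are normalized. For $N\ge2m$, the Welch bound says that this coherence is at least $1/\sqrt{2m}$ (Foucart & Rauhut, 2013, Chapter 5). So (2) contracts only if $m>(s-1)^2/2$.

## 4 Main Results

### 4.1 Recovery with mismatched dictionaries

Fix $f\in\mathbb R^n$, an $s$-sparse vector $x_*$, and a failure probability $p\in(0,1)$. Let $B_t=\sqrt{\gamma_t}\Psi_t$ have columns $b_{t,j}$, and let $\Delta_t=\sqrt{\gamma_t}(f-\Psi_tx_*)$. Define
$$
\delta=\max_{t,j}\big|1-\|b_{t,j}\|^2\big|,\qquad
\mu=\max_{t,\tau}\max_{i\ne j}|b_{t,i}^\top b_{\tau,j}|,\qquad \nu=\delta+\mu s,
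$$
$$
\kappa=\sqrt{\frac{2s\log(2NT^2/p)}{m}},\qquad
\xi=\frac{3\big(\sqrt{s+2}+\sqrt{2\log(4NT^2/p)}\big)}{\sqrt m}.
$$
The contraction factor and the mismatch levels are
$$
\rho=\kappa+2\nu+4\min(\kappa,\nu)+30\xi,\qquad
\beta_t=\max_\tau\|B_\tau^\top\Delta_t\|_\infty+\frac{\kappa+\xi}{\sqrt s}\|\Delta_t\|, \tag{3}
$$
with $\beta_0=0$. None of these quantities depends on the realization of $\Phi$. In particular, $\mu$ concerns the dictionaries alone, and it vanishes for a shared orthonormal dictionary.

**Theorem 4.1.** *Suppose that $\rho\le1$, and that the step sizes and thresholds are deterministic with*
$$
\theta_0\ge\|x_*\|_\infty,\qquad \theta_t\ge\rho\theta_{t-1}+3(\beta_t+\beta_{t-1}).
$$
*With probability at least $1-p$, the iterates (1) on $y=\Phi f$ satisfy the following for all $t\le T$.*

1. *There is no false positive: $\operatorname{supp}(x_t)\subseteq S$.*
2. *The error obeys $\|x_t-x_*\|_\infty\le2\theta_t$, and hence $\|x_t-x_*\|_1\le2s\theta_t$.*

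*In particular, if $\rho<1$ and $\beta_t\le\beta$ for all $t$, one may take $\theta_t=\rho^t\theta_0+6\beta(1-\rho^t)/(1-\rho)$.*

The theorem addresses each limitation of (2).

- **Measurements.** For any $\nu<1/2$, we get $\rho<1$ from $O(s\log(NT/p)/(1-2\nu)^2)$ measurements. If $s\to\infty$, $\nu\to0$ and $T/p=N^{o(1)}$, then $m\ge(2+\varepsilon)s\log N$ suffices for any fixed $\varepsilon>0$.
- **Mismatch.** Let $\Psi_o$ be orthonormal, $\Psi_t=(1+a)\Psi_o$ and $\gamma_t=(1+a)^{-2}$, with $0<a\le1$. Let the nonzero entries of $x_*$ be $\pm1$. The additive term in (2) is typically of order at least $as^2$. Here $\beta_t\le2a$, so our $\ell_1$ error floor is $O(as/(1-\rho))$.
- **Thresholds.** One schedule serves all but a $p$-fraction of sensing matrices. It requires only upper bounds on sparsity, amplitude and mismatch.

The signal need not have an exact sparse representation. Independent measurement noise $\mathcal N(0,\sigma^2I/m)$ is also covered: append the entry $\sigma$ to $f$ and a zero row to each $\Psi_t$.

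### 4.2 Limits of dictionary learning and augmentation

For the lower bound, let $x_*$ have independent entries, equal to $+1$ and to $-1$ with probability $\pi/2$ each and to $0$ otherwise, where $\pi=(s-s^{2/3})/N$. We call this the *random sign code*. As $s\to\infty$, it satisfies $(1-o(1))s\le|S|\le s$ with probability $1-o(1)$.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$ and let $N\to\infty$. All other parameters may depend on $N$. For an integer $F\ge0$, put*
$$
L=\log\frac N{F+1},\qquad Z=\min\{s,(F+1)e^{\varepsilon L/4}\}.
$$
*Assume that $n\le N$, $R\ge1$, and*
$$
m\le(2-\varepsilon)sL,\qquad F\log N=o(s),\qquad sT=o(N),\qquad T^3\log(RN)=o(Z).
$$
*Let $\Psi_o$ have unit columns and coherence at most $1/s$. Let $\Psi_1,\dots,\Psi_T$ be any deterministic dictionaries with $\|\Psi_t\|\le R$. Let $y=\Phi\Psi_ox_*$ for the random sign code $x_*$.*

*Then, with probability $1-o(1)$, every choice of $\gamma_t\in[0,R]$ and $\theta_t\ge0$ has at least one of the following outcomes.*

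1. *The run has more than $F$ false positives.*
2. *The final error satisfies $\|x_T-x_*\|_1>(1-\varepsilon)\|x_*\|_1$.*

The conclusion holds for all step sizes and thresholds simultaneously. It therefore covers any augmentation network in A-DLISTA, as well as thresholds computed from $x_*$ as in Section 3.2. The learned dictionaries need not be incoherent or close to $\Psi_o$. When $s$ is a fixed power of $N$, the depth may be a small power of $N$.

### 4.3 The sharp threshold

**Corollary 4.3.** *Fix $\alpha,\varepsilon\in(0,1)$. Let $s=N^{\alpha+o(1)}$, $T=N^{o(1)}$, $n\le N$ and $F\log N=o(s)$. Let $\Psi_o$ have unit columns and coherence $o(1/s)$, and put*
$$m_*=2s\log\frac N{F+1}.$$

1. *Suppose $m\ge(1+\varepsilon)m_*$, and fix $q\in((1+\varepsilon)^{-1/2},1)$. Take $\Psi_t=\Psi_o$, $\gamma_t=1$ and $\theta_t=q^t\theta_0$. For each $s$-sparse $x_*$ with $\|x_*\|_\infty\le\theta_0$, with probability $1-o(1)$, there are at most $F$ false positives and $\|x_t-x_*\|_1\le3s\theta_0q^t$ for all $t\le T$.*
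2. *Suppose $m\le(1-\varepsilon)m_*$. Then the conclusion of Theorem 4.2 holds with $R=N$.*

At $F=0$ the threshold equals that of Lasso support recovery. As $F$ grows to $s^{1-o(1)}$, it falls to that of basis pursuit. Between these two values basis pursuit recovers the code exactly, so the obstruction in Theorem 4.2 comes from the architecture and its false positive budget.

## 5 Conclusion

Under per-sample Gaussian sensing, the guarantees of Massoli et al. hold in a stronger form from $(2+o(1))s\log N$ measurements. Neither dictionary learning nor augmentation lowers this number.

Our results concern a signal chosen independently of a Gaussian matrix, whereas (2) is a deterministic statement. The numerical constants in (3) are not optimized, and near the threshold the term $30\xi$ decays only like $(\log N)^{-1/2}+s^{-1/2}$. We do not analyze training. The lower bound does not cover the variational model VLISTA, whose dictionaries depend on $(y,\Phi)$.

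## Impact Statement

This work is mathematical and reports no experiments. Its guarantees should not be assumed for structured sensing operators without further analysis.

## References

- A. Aberdam, A. Golts, M. Elad. Ada-LISTA: Learned solvers adaptive to varying models. *IEEE TPAMI*, 2021.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.
- Z. Chen, J. Li, K. Tian, Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.
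- I. Daubechies, M. Defrise, C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 2004.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.
- N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
- A. Fletcher, S. Rangan. Orthogonal matching pursuit: A Brownian motion analysis. *IEEE Trans. Signal Process.*, 2012.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.
- Y. Jiao, B. Jin, X. Lu. Iterative soft/hard thresholding with homotopy continuation for sparse recovery. arXiv:1704.03121, 2017.
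- G. Li, Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. Preprint, 2022.
- Z. Li, K. Wu, Y. Guo, C. Zhang. Learned ISTA with error-based thresholding for adaptive sparse coding. arXiv:2112.10985, 2021.
- J. Liu, X. Chen, Z. Wang, W. Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.
- C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
- A. Maleki. Coherence analysis of iterative thresholding algorithms. arXiv:0904.1193, 2009.
- F. V. Massoli, C. Louizos, A. Behboodi. Variational Learning ISTA. arXiv:2407.06646, 2024.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- J. Tropp, A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2007.
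- M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.
- L. Xiao, T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 2013.
- T. Yang, L. Zhang, R. Jin, S. Zhu, Z.-H. Zhou. A simple homotopy proximal mapping for compressive sensing. arXiv:1412.1205, 2014.

## Appendix A. Theoretical Analysis: Recovery

Both appendices use the following standard bounds, valid for $a\ge0$.

- **(C1)** A standard normal variable exceeds $a$ in absolute value with probability at most $e^{-a^2/2}$. A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $a$ with probability at most $e^{-a^2/(2\Lambda^2)}$.
- **(C2)** On a fixed subspace of dimension $d\le m$, the singular values of $\Phi$ lie within $(\sqrt d+a)/\sqrt m$ of $1$, except with probability $2e^{-a^2/2}$ (Davidson & Szarek, 2001).
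- **(C3)** A convex $\Lambda$-Lipschitz function of independent uniform signs exceeds its median by more than $a$ with probability at most $2e^{-a^2/(16\Lambda^2)}$ (Talagrand, 1995).

### A.1 Analysis with a false positive budget

Let $0\le F<N$ and $h\ge0$ be integers. We allow two cases: either $F=h=0$ and $\omega=0$, or $h>16$ and $\omega=4/\sqrt h$. Put $r=F+2h$ and $\bar s=s+r$. In this appendix,
$$
\nu=\delta+\mu\bar s,\qquad
\kappa=\sqrt{\frac{2\bar s}{m}\log\frac{2NT^2}{(F+1)p}},\qquad
\xi=\frac3{\sqrt m}\Big(\sqrt{\bar s+2}+\sqrt{2\log\tfrac{4NT^2(N+1)^r}{p}}\Big).
$$
Define $\rho$ and $\beta_t$ by (3), with $\bar s$ in place of $s$.

**Proposition A.1.** *Suppose that $\rho\le1$, and that the parameters are deterministic with $\theta_0\ge\|x_*\|_\infty$ and*
$$
(1-\omega)\theta_t\ge\rho\theta_{t-1}+3(\beta_t+\beta_{t-1}). \tag{4}
$$
*With probability at least $1-p$, there is a set $J$ with $|J|\le F$ such that, for all $t\le T$:*

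1. *$\operatorname{supp}(x_t)\subseteq S\cup J$;*
2. *$|x_{t,j}-x_{*,j}|\le2\theta_t$ for $j\notin J$, and $\|x_t-x_*\|_1\le2\bar s\theta_t$.*

Theorem 4.1 is the case $F=h=0$.

### A.2 Proof of Proposition A.1

Since $\rho\le1$, we have $\kappa\le1$, $\nu\le1/2$ and $\xi\le1/30$. Put $\ell=\sqrt{1+\nu}\le5/4$ and $\lambda=\kappa/\sqrt{\bar s}\le\xi/3$. For any index set $K$ with $|K|\le\bar s$, Gershgorin's theorem gives
$$
\|B_{t,K}^\top B_{t,K}-I\|\le\nu,\qquad\|B_{t,K}\|\le\ell. \tag{5}
$$
Write $M=\Phi^\top\Phi$, $E=M-I$, $e_t=x_*-x_t$ and $d_t=\Delta_t+B_te_{t-1}$. The argument of $\eta_{\theta_t}$ in (1) is
$$
a_t=x_{t-1}+B_t^\top Md_t=x_*+z_t,\qquad
z_t=(B_t^\top B_t-I)e_{t-1}+B_t^\top\Delta_t+B_t^\top Ed_t. \tag{6}
$$
The difficulty is that $d_t$ depends on $E$.

#### A.2.1 Proof - step 1: leaving out one direction

Consider the subspaces $W=\operatorname{span}(B_{\tau,K},\Delta_\tau,b_{t,j})$, over all $\tau,t,j$ and all $K\supseteq S$ with $|K\setminus S|\le r$. There are at most $NT^2(N+1)^r$ of them, each of dimension at most $\bar s+2$. By (C2), with probability at least $1-p/2$, the singular values of $\Phi$ on every such $W$ are within $\xi/3$ of $1$. In that case
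$$
|v^\top Ew|\le\xi\|v\|\|w\|\qquad\text{for every such }W\text{ and all }v,w\in W. \tag{7}
$$

For each pair $(t,j)$, put $u=b_{t,j}/\|b_{t,j}\|$, $\Pi=I-uu^\top$ and $E'=\Pi E\Pi$. Define an auxiliary run by $x'_0=0$ and
$$
d'_\tau=\Delta_\tau+B_\tau(x_*-x'_{\tau-1}),\qquad
a'_\tau=x'_{\tau-1}+B_\tau^\top(I+E')d'_\tau,\qquad
x'_\tau=\eta_{\theta_\tau}(a'_\tau).
$$
In the case $F=h=0$, also set the entries of $x'_\tau$ outside $S$ to zero.

This run is a function of $\Phi\Pi$, which is independent of $\Phi u$. By (C1), the inequality
$$
|(\Phi u)^\top\Phi\Pi d'_\tau|\le\lambda\|\Phi\Pi d'_\tau\| \tag{8}
$$
fails with probability at most $(F+1)p/(2NT^2)$. Let $J$ be the set of $j$ for which (8) fails for some $\tau\le t\le T$. Markov's inequality gives $\Pr(|J|\ge F+1)\le p/2$.

From now on assume (7) and $|J|\le F$. The rest of the argument is deterministic. Put $\bar S=S\cup J$ and $Y_t=\|e_t\|/\sqrt{\bar s}$. We prove the following statements by induction on $t$.

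- **(I$_t$)** We have $\operatorname{supp}(x_t)\subseteq\bar S$. For $j\notin J$, we have $|e_{t,j}|\le2\theta_t$ and, if $t\ge1$, also $|z_{t,j}|\le(1-\omega)\theta_t$.
- **(II$_t$)** We have $Y_t\le2\theta_t$ and $\kappa Y_t\le(\kappa+\min(\kappa,2\nu)+3\xi)\theta_t+2\beta_t$.

Both hold at $t=0$. Together they give $\|e_t\|_1\le\bar sY_t\le2\bar s\theta_t$, so they imply the proposition.

#### A.2.2 Proof - step 2: stability of the auxiliary run

**Lemma A.2.** *Assume (I) and (II) at all layers before $t$, and let $j\notin J$. For every $\tau<t$, the auxiliary run of $(t,j)$ satisfies*
$$
|\operatorname{supp}(x'_\tau)\setminus\bar S|\le h,\qquad\|x_\tau-x'_\tau\|\le4\theta_\tau. \tag{9}
$$
*Moreover,*
$$
|u^\top Ed_t|\le\ell\kappa Y_{t-1}+20\xi\theta_{t-1}+1.1\beta_t. \tag{10}
$$

*Proof.* Claim (9) holds at $\tau=0$. Suppose it holds at $\tau-1$, where $1\le\tau\le t$. By (5), $\|d_\tau-d'_\tau\|\le5\theta_{\tau-1}$. Since $j\notin J$,
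$$
|b_{t,j}^\top d_\tau|\le\beta_\tau+(1+\delta)|e_{\tau-1,j}|+\mu\|e_{\tau-1}\|_1\le\beta_\tau+3\theta_{\tau-1}.
$$
Using $\|b_{t,j}\|^2\ge1/2$ and $\|d_\tau\|\le\|\Delta_\tau\|+\ell\|e_{\tau-1}\|$, we get
$$
|u^\top d'_\tau|\le1.5\beta_\tau+10\theta_{\tau-1},\qquad
\lambda\|d'_\tau\|\le\beta_\tau+\ell\kappa Y_{\tau-1}+\tfrac53\xi\theta_{\tau-1}. \tag{11}
$$
Now
$$u^\top Ed'_\tau=(\Phi u)^\top\Phi\Pi d'_\tau+(u^\top Eu)(u^\top d'_\tau).$$
The vectors $u$, $d_\tau$, $d'_\tau$ and $\Pi d'_\tau$ lie in a common subspace $W$. Hence (7), (8), (11) and $\ell\kappa Y_{\tau-1}\le2.5\theta_{\tau-1}$ give
$$
|u^\top Ed'_\tau|\le(1+\xi)\lambda\|d'_\tau\|+\xi|u^\top d'_\tau|
\le\ell\kappa Y_{\tau-1}+15\xi\theta_{\tau-1}+1.1\beta_\tau. \tag{12}
$$
If $\tau=t$, adding $|u^\top E(d_t-d'_t)|\le5\xi\theta_{t-1}$ proves (10).

If $\tau<t$, we must establish (9) at $\tau$. Since $E-E'=uu^\top E+\Pi Euu^\top$,
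$$
a_\tau-a'_\tau=(I-B_\tau^\top MB_\tau)(x_{\tau-1}-x'_{\tau-1})+B_\tau^\top u\,(u^\top Ed'_\tau)+B_\tau^\top\Pi Eu\,(u^\top d'_\tau).
$$
Take any $H$ with $|H|\le h$, and let $K=\bar S\cup H\cup\operatorname{supp}(x'_{\tau-1})$. Then $|K\setminus S|\le r$. By (5) and (7),
$$\|I-B_{\tau,K}^\top MB_{\tau,K}\|\le\nu+1.5\xi,\qquad \|B_{\tau,K}^\top\Pi Eu\|\le\ell\xi.$$
The second bound uses $\Pi W\subseteq W$, which holds because $u\in W$. Combining these with (11), (12) and (4),
$$
\begin{aligned}
\|(a_\tau-a'_\tau)_K\|&\le(4\nu+6\xi)\theta_{\tau-1}+\ell|u^\top Ed'_\tau|+\ell\xi|u^\top d'_\tau|\\
&\le(4\nu+3\kappa+38\xi)\theta_{\tau-1}+2\beta_\tau\le4\theta_\tau.
\end{aligned} \tag{13}
$$

When $h=0$, the support claim in (9) holds by construction. When $h>16$, suppose that $x'_\tau$ is nonzero on a set $H$ of $h$ indices outside $\bar S$. For $i\in H$ we have $|a'_{\tau,i}|>\theta_\tau$, while $|a_{\tau,i}|=|z_{\tau,i}|\le(1-\omega)\theta_\tau$. The left side of (13) then exceeds $\omega\sqrt h\,\theta_\tau=4\theta_\tau$, a contradiction.

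In both cases we may therefore take $H=\operatorname{supp}(x'_\tau)\setminus\bar S$ in (13). Soft thresholding is 1-Lipschitz in each entry, so (9) follows. ∎

#### A.2.3 Proof - step 3: excluding false positives

**Lemma A.3.** *If (I) and (II) hold at all layers before $t$, then (I$_t$) holds.*

*Proof.* Let $j\notin J$. The $j$-th entry of $(B_t^\top B_t-I)e_{t-1}$ has absolute value at most $\delta|e_{t-1,j}|+\mu\|e_{t-1}\|_1\le2\nu\theta_{t-1}$. By (6) and (10),
$$
|z_{t,j}|\le2\nu\theta_{t-1}+(1+\nu)\kappa Y_{t-1}+25\xi\theta_{t-1}+3\beta_t.
$$
By (II$_{t-1}$) and $\nu\kappa\le\min(\kappa,\nu)$,
$$
(1+\nu)\kappa Y_{t-1}\le\big(\kappa+4\min(\kappa,\nu)+4.5\xi\big)\theta_{t-1}+3\beta_{t-1}.
$$
So (4) gives $|z_{t,j}|\le(1-\omega)\theta_t$. It follows that $|e_{t,j}|\le\theta_t+|z_{t,j}|\le2\theta_t$, and that $x_{t,j}=0$ if $j\notin S$. ∎

#### A.2.4 Proof - step 4: bounding the error

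**Lemma A.4.** *Under the same assumption, (II$_t$) holds.*

*Proof.* By (5), (6) and (7),
$$
X:=\frac{\|(z_t)_{\bar S}\|}{\sqrt{\bar s}}
\le(\nu+\ell^2\xi)Y_{t-1}+\|B_t^\top\Delta_t\|_\infty+\frac{\ell\xi\|\Delta_t\|}{\sqrt{\bar s}}
\le(2\nu+3\xi)\theta_{t-1}+2\beta_t.
$$
By (4), $X\le\theta_t$ and $\kappa\theta_{t-1}\le\theta_t$. Hence $\kappa X$ is at most $\kappa\theta_t$, and also at most $(2\nu+3\xi)\theta_t+2\beta_t$. By Lemma A.3, $e_t$ is supported on $\bar S$, so $Y_t\le\theta_t+X$. Both claims follow. ∎

This completes the induction and proves Proposition A.1.

## Appendix B. Theoretical Analysis: Lower Bound

### B.1 Proof of Theorem 4.2

We show that a successful run could be reproduced from noisy copies of $f=\Psi_ox_*$ and a short list of rounded numbers. For any fixed list, success is so unlikely that a union bound over all lists applies.

Throughout, $N$ is sufficiently large. Put $\iota=\varepsilon/200$. Fix $c_0\in(0,\iota]$ with $c_0\log(e/c_0)<\iota/20$, and let $k=\lceil c_0s\rceil$. The hypotheses imply $L\to\infty$, $T=o(s)$ and $F+1=o(Z)$.

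Write $\psi_i$ for the columns of $\Psi_o$. Gershgorin's theorem gives $\|\Psi_{o,K}\|^2\le1+|K|/s$ for every set $K$. In this appendix, $x_K$ denotes $x$ with the entries outside $K$ set to zero.

#### B.1.1 Proof - step 1: a few atoms explain little of the signal

Call $K$ *admissible* if $|K\cap S|\le k$ and $|K\setminus S|\le F$. Let $V(K)$ be the span of the columns of $\Psi_{1,K},\dots,\Psi_{T,K}$.

**Lemma B.1.** *With probability $1-o(1)$, we have $s/2\le|S|\le s$ and $\operatorname{dist}(f,V(K))^2\ge(1-\varepsilon/8)s$ for every admissible $K$.*

*Proof.* Given $S$ with $|S|\le s$, the variable $\|f\|^2$ has mean $|S|$ and variance at most $2$. Thus, with probability $1-o(1)$, we have $s/2\le|S|\le s$ and $\|f\|^2=(1+o(1))s$.

Fix $K$ with $|K|\le k+F$, and let $P$ be the orthogonal projection onto $V(K)$. Its rank $d$ is at most $sT$. Put $w_i=\|P\psi_i\|^2\in[0,1]$. The sum of the $w_i$ is at most the sum of the $d$ largest eigenvalues of $\Psi_o^\top\Psi_o$. Therefore
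$$
\pi\sum_iw_i\le\frac sN\Big(d+\sqrt d\,\|\Psi_o^\top\Psi_o-I\|_{\rm Frob}\Big)\le s\Big(\frac{sT}N+\sqrt{\frac Ts}\Big)=o(s).
$$
It follows that $\mathbb E\exp(\sum_{i\in S\setminus K}w_i)\le\exp((e-1)\pi\sum_iw_i)=e^{o(s)}$. So $\sum_{i\in S\setminus K}w_i\le\iota s$ except with probability $e^{-\iota s/2}$.

Condition on a set $S\setminus K$ that satisfies this bound and has size at most $s$. Then $\|P\Psi_o(x_*)_{K^c}\|$ is a convex $\sqrt2$-Lipschitz function of the signs. Its second moment is at most $\iota s$, so its median is at most $\sqrt{2\iota s}$. By (C3) with $a=\sqrt{2\iota s}$, the event
$$
\mathcal B_K=\big\{|S\setminus K|\le s,\ \ \|P\Psi_o(x_*)_{K^c}\|>3\sqrt{\iota s}\big\}
$$
has unconditional probability at most $3e^{-\iota s/16}$.

Admissibility of $K$ depends only on $(x_*)_K$, so it is independent of $\mathcal B_K$. The expected number of admissible sets is at most
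$$
(N+1)^F\sum_{j\le k}\binom Nj\pi^j\le(N+1)^F(es/k)^k\le e^{\iota s/20+o(s)}.
$$
Hence, with probability $1-o(1)$, $\mathcal B_K$ occurs for no admissible $K$. For all admissible $K$ we then have $\|Pf\|\le\sqrt{2k}+3\sqrt{\iota s}\le4.5\sqrt{\iota s}$. This gives $\|f\|^2-\|Pf\|^2\ge(1-25\iota)s=(1-\varepsilon/8)s$. ∎

#### B.1.2 Proof - step 2: false positives in a Gaussian channel

**Lemma B.2.** *Fix $c\in\mathbb R^T$ with $\|c\|^2\le(2-2\varepsilon/3)L$. Let $o_t=c_tf+g_t$, where the $g_t$ are independent $\mathcal N(0,I_n)$ vectors, independent of $x_*$. Every set $\hat K$ that is a measurable function of $\mathbf o=(o_1,\dots,o_T)$ satisfies*
$$
\Pr\big(|S|\le s,\ |\hat K\cap S|\ge k,\ |\hat K\setminus S|\le F\big)\le e^{-c_0Z/5}.
$$
*The required size of $N$ does not depend on $c$ or $\hat K$.*

*Proof.* Let $g=\sum_tc_tg_t/\|c\|$, with $g=0$ if $c=0$. This vector is a function of $(x_*,\mathbf o)$. By (C1), the probability that $|S|\le s$ and $\|\Psi_{o,S}^\top g\|>3\sqrt s$ is at most $e^{-s}$.

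Fix $\mathbf o$. Let $\mathcal G$ be the set of codes $x$ for which the event in the lemma holds and $\|\Psi_{o,S}^\top g\|\le3\sqrt s$. Put $a=\sqrt{18/c_0}$. For $x\in\mathcal G$, at most $k/2$ indices $i\in S$ have $|\psi_i^\top g|>a$. We can therefore choose $G(x)\subseteq\hat K\cap S$ of size $\lceil k/2\rceil\le c_0s$ on which $|\psi_i^\top g|\le a$.

For $H\subseteq G(x)$, Bayes' rule gives
$$
\begin{aligned}
\frac{\Pr(x-x_H\mid\mathbf o)}{\Pr(x\mid\mathbf o)}
&=\Big(\frac{2(1-\pi)}\pi\Big)^{|H|}\exp\Big(-\|c\|\,g^\top\Psi_ox_H-\tfrac12\|c\|^2\|\Psi_ox_H\|^2\Big)\\
&\ge\Big(\frac Ns\,e^{-a\|c\|-(1+c_0)\|c\|^2/2}\Big)^{|H|}\ge\Big(\frac{8Z}s\Big)^{|H|}.
\end{aligned}
$$
The last step uses $N=(F+1)e^L$, $a\|c\|=O(\sqrt L)$ and $(1+c_0)(1-\varepsilon/3)\le1-0.3\varepsilon$.

Next, fix a code $x'$ and count the pairs $(x,H)$ as above with $x-x_H=x'$ and $|H|=j$. If such a pair exists, then $\hat K\setminus\operatorname{supp}(x')$ has at most $F+j$ elements and contains $H$. Including the signs on $H$, there are at most $\binom{F+j}j2^j\le2^F4^j$ pairs. Consequently,
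$$
\Big(1+\frac Zs\Big)^{k/2}\Pr(\mathcal G\mid\mathbf o)
\le\sum_{x\in\mathcal G}\sum_{H\subseteq G(x)}8^{-|H|}\Pr(x-x_H\mid\mathbf o)
\le2^F\sum_{j\ge0}2^{-j}=2^{F+1}.
$$
Since $Z\le s$, we have $1+Z/s\ge e^{Z/(2s)}$. The probability in the lemma is thus at most $e^{-s}+2^{F+1}e^{-c_0Z/4}\le e^{-c_0Z/5}$. ∎

#### B.1.3 Proof - step 3: rounding the parameters

Put $U=(2RN)^3$ and $\sigma=U^{-4T}$. The *grid* consists of all sequences $(\hat\gamma_t,\hat\theta_t)_{t\le T}$ of multiples of $\sigma$ with $\hat\gamma_t\in[0,R]$ and $\hat\theta_t\in[0,U^T+2]$. It has $U^{O(T^2)}$ points.

Recall that $M=\Phi^\top\Phi$. An *approximate run* at a grid point is any sequence with $\hat x_0=0$ and
$$
\hat x_t=\eta_{\hat\theta_t}(\hat x_{t-1}+\hat\gamma_t\Psi_t^\top\hat r_t),\qquad
\|\hat r_t-M(f-\Psi_t\hat x_{t-1})\|\le\sigma. \tag{14}
$$

**Lemma B.3.** *Suppose $\|\Phi\|\le N$ and $\|f\|\le N$.*

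1. *If (14) holds through layer $t$, then $\|\hat x_t\|\le U^t$.*
2. *For every exact run with $\gamma_t\in[0,R]$, there is a grid point at which every approximate run satisfies $\operatorname{supp}(\hat x_t)\subseteq\operatorname{supp}(x_t)$ for all $t$, and $\|\hat x_T-x_T\|\le1$.*

*Proof.* Let $a_t$ and $\hat a_t$ be the arguments of the soft threshold in the two runs. We have
$$\|\hat a_t\|\le(1+R^3N^2)\|\hat x_{t-1}\|+R^2(N^3+1),$$
so $\|\hat x_t\|\le\|\hat a_t\|\le U^t$ by induction. The same bound holds for $a_t$. We may therefore replace $\theta_t$ by $\min(\theta_t,U^T)$ without changing the exact run.

Put $D_t=U^{2t+T}\sigma$, which lies in $[\sigma,1]$. Choose a grid point with $|\hat\gamma_t-\gamma_t|\le\sigma$ and $D_t\le\hat\theta_t-\theta_t\le2D_t$. Subtracting the two updates gives
$$\|\hat a_t-a_t\|\le U\|\hat x_{t-1}-x_{t-1}\|+U^T\sigma.$$
If $\|\hat x_{t-1}-x_{t-1}\|\le UD_{t-1}/2$, the right side is at most $D_t$. This gives the support inclusion at layer $t$, and also
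$$\|\hat x_t-x_t\|\le(1+2\sqrt N)D_t\le UD_t/2.$$
The claim follows by induction, since $UD_T/2\le1$. ∎

#### B.1.4 Proof - step 4: reducing a run to the channel

Fix a grid point and put $\Gamma=\sqrt m\,\Phi$. We construct one particular sequence $\hat x_t$, starting from $\hat x_0=0$ and the subspaces $P_0=\{0\}\subseteq\mathbb R^m$ and $Q_0=\{0\}\subseteq\mathbb R^n$. Layer $t$ proceeds as follows.

**(a)** Put $v_t=\Psi_t\hat x_{t-1}$, $V_t=\operatorname{span}(v_1,\dots,v_t)$ and $Q_t=\operatorname{span}(f-v_1,\dots,f-v_t)$. Since $v_1=0$, we have $Q_t=\mathbb Rf+V_t$. Let $q_t$ be the normalized component of $f-v_t$ orthogonal to $Q_{t-1}$, or $0$ if that component vanishes. Let $\phi_t$ be the component of $\Gamma q_t$ orthogonal to $P_{t-1}$.

**(b)** If $\phi_t\ne0$, draw a fresh standard Gaussian vector $\zeta_t$ in $Q_t$, and set
$$
p_t=\phi_t/\|\phi_t\|,\qquad u_t=\Gamma^\top p_t,\qquad g_t=u_t-\|\phi_t\|q_t+\zeta_t.
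$$
Then decompose
$$
u_t-g_t=\|\phi_t\|q_t-\zeta_t=c_tf+w_t,\qquad w_t\in V_t, \tag{15}
$$
taking $c_t=0$ if $f\in V_t$. If $\phi_t=0$, set $p_t,u_t,\zeta_t,c_t,w_t$ to zero and draw a fresh $g_t\sim\mathcal N(0,I_n)$. In both cases put $P_t=P_{t-1}+\mathbb Rp_t$.

**(c)** Since $\Gamma Q_t\subseteq P_t$,
$$
M(f-v_t)=\sum_{l\le t}\chi_{t,l}u_l,\qquad\chi_{t,l}=u_l^\top(f-v_t)/m.
$$
Round $c_t$, the numbers $\chi_{t,l}$, and the coordinates of $w_t$ in the Gram–Schmidt basis of $v_1,\dots,v_t$. Each is rounded toward zero to a multiple of $\sigma^2$. Mark the results with hats, and set
$$
o_t=\hat c_tf+g_t,\qquad\hat r_t=\sum_{l\le t}\hat\chi_{t,l}(o_l+\hat w_l).
$$
Define $\hat x_t$ by the update in (14).

**Lemma B.4.**

1. *The vectors $g_1,\dots,g_T$ are independent $\mathcal N(0,I_n)$ vectors, independent of $x_*$.*
2. *If $\|\Phi\|\le N$ and $\|f\|\le N$, the sequence $\hat x_t$ is an approximate run, and $|\chi_{t,l}|\le U^{T+1}$.*
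3. *Except with probability $(T+1)e^{-s/2}$,*
$$
\max_t\|\phi_t\|\le\sqrt m+\sqrt s,\qquad\Big(\sum_t\|\zeta_t\|^2\Big)^{1/2}\le T+\sqrt s. \tag{16}
$$

*Proof.* Let $\mathcal F_t$ be generated by $x_*$ and $(\phi_l,u_l,\zeta_l,g_l)_{l\le t}$. It determines $\hat x_t$ and $q_{t+1}$. Let $\Gamma_t:Q_t^\perp\to P_t^\perp$ be the restriction of $\Gamma$ followed by orthogonal projection. We claim that, given $\mathcal F_t$, the map $\Gamma_t$ is a standard Gaussian matrix between these spaces. This holds at $t=0$.

Assume the claim at $t-1$ and condition on $\mathcal F_{t-1}$. If $q_t\ne0$, then $\phi_t=\Gamma_{t-1}q_t$ is standard Gaussian in $P_{t-1}^\perp$. It is independent of the restriction of $\Gamma_{t-1}$ to $Q_t^\perp$. If $\phi_t=0$, that restriction is $\Gamma_t$, and $g_t$ is fresh.

Otherwise, condition also on $\phi_t$. The row of the restriction in direction $p_t$ is standard Gaussian in $Q_t^\perp$. It is independent of the remaining rows, which form $\Gamma_t$. This row is the component of $u_t$ in $Q_t^\perp$. The component of $u_t$ in $Q_t$ is $\|\phi_t\|q_t$, because $p_t\perp\Gamma Q_{t-1}$. So $g_t$ equals this row plus $\zeta_t$, and is standard Gaussian in $\mathbb R^n$.

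In both cases the claim holds at $t$, and $g_t$ is $\mathcal N(0,I_n)$ given $\mathcal F_{t-1}$. This proves part 1.

For part 2, suppose (14) holds before layer $t$, so that $\|\hat x_{t-1}\|\le U^T$ by Lemma B.3. We have $\|u_l\|\le\sqrt mN\le N^2$ and $|\chi_{t,l}|\le N(N+RU^T)\le U^{T+1}$. If $\phi_l=0$, then $\chi_{t,l}=\hat\chi_{t,l}=0$. Otherwise (15) gives $\|u_l-o_l-\hat w_l\|\le2N\sigma^2$. Therefore
$$
\|\hat r_t-M(f-v_t)\|\le T\sigma^2(N^2+2NU^{T+1})\le U^{T+2}\sigma^2\le\sigma.
$$

For part 3, each $\phi_t$ is conditionally zero or standard Gaussian in dimension at most $m$. Since $\dim Q_t\le T$, all the $\zeta_t$ can be generated from distinct coordinates of one standard Gaussian vector in $\mathbb R^{T^2}$. Now apply (C1). ∎

#### B.1.5 Proof - step 5: the union bound

Let $\mathcal E$ be the event that the conclusion of Lemma B.1 holds and $\|\Phi\|\le N$. Since $\mathbb E\|\Phi\|_{\rm Frob}^2=n\le N$, we have $\Pr(\mathcal E)=1-o(1)$. On $\mathcal E$ we also have $\|f\|\le\sqrt{2s}\le N$.

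Suppose that $\mathcal E$ holds and that some exact run avoids both outcomes of Theorem 4.2. Take the grid point given by Lemma B.3, and the sequence $\hat x_t$ constructed for it in step 4. Put $K_t=\bigcup_{\tau\le t}\operatorname{supp}(\hat x_\tau)$. We have $\|(\hat x_T-x_*)_S\|_1\le(1-\varepsilon)|S|+\sqrt s$, so $\hat x_T$ is nonzero on at least $\varepsilon|S|-\sqrt s\ge k$ elements of $S$. Thus
$$
|K_T\cap S|\ge k,\qquad|K_T\setminus S|\le F. \tag{17}
$$
It remains to bound, for a fixed grid point, the probability that $\mathcal E$, (16) and (17) all hold.

On this event, let $t_*$ be the first layer with $|K_{t_*}\cap S|\ge k$. Then $K_{t_*-1}$ is admissible and $V_{t_*}\subseteq V(K_{t_*-1})$. Let $f^\perp$ be the component of $f$ orthogonal to $V_{t_*}$. By Lemma B.1, $\|f^\perp\|^2\ge(1-\varepsilon/8)s$. Taking the inner product of (15) with $f^\perp$ gives
$$
c_t\|f^\perp\|^2=\|\phi_t\|\,q_t^\top f^\perp-\zeta_t^\top f^\perp\qquad(t\le t_*).
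$$
This identity also holds when $\phi_t=0$. The nonzero $q_t$ are orthonormal, so Bessel's inequality and (16) give
$$
\Big(\sum_{t\le t_*}c_t^2\Big)^{1/2}\le\frac{\sqrt m+2\sqrt s+T}{\sqrt{(1-\varepsilon/8)s}}
\le\sqrt{(2-3\varepsilon/4)L}+O(1)\le\sqrt{(2-2\varepsilon/3)L}. \tag{18}
$$
The rounded numbers $\hat c_t$ obey the same bound. By (15), (16) and (18), also $\|w_t\|\le U$ for $t\le t_*$.

Define the *record* of the run to be $t_*$ together with all numbers rounded through layer $t_*$. It has $O(T^2)$ entries, each a multiple of $U^{-8T}$ of absolute value at most $U^{T+1}$. So it belongs to a deterministic list of $U^{O(T^3)}$ records, all of which satisfy the bound in (18).

Fix a record from this list, and set $\hat c_t=0$ for $t>t_*$. From the record and the observations $\hat c_tf+g_t$, a decoder can compute in turn $v_t$, $\hat w_t$, $\hat r_t$ and $\hat x_t$ for $t\le t_*$. It pads the Gram–Schmidt basis or the recorded coordinates with zeros if their lengths differ. It then outputs $K_{t_*}$. This decoder uses the fixed dictionaries and grid point, and has no other access to $\Phi$ or $x_*$.

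When the actual record equals the fixed one, the decoder reproduces the constructed run. Its output then has at least $k$ elements in $S$ and at most $F$ outside $S$. By Lemma B.4(1) and Lemma B.2, the probability of such an output, together with $|S|\le s$, is at most $e^{-c_0Z/5}$.

Summing over records and grid points, the probability that some exact run avoids both outcomes is at most
$$
\Pr(\mathcal E^c)+U^{O(T^2)}\Big((T+1)e^{-s/2}+U^{O(T^3)}e^{-c_0Z/5}\Big).
$$
This is $o(1)$, because $T^3\log U=o(Z)$ and $Z\le s$. ∎

### B.2 Proof of Corollary 4.3

For part 1, apply Proposition A.1 with $h=\lceil\sqrt s\rceil$ and $p=1/\log N$. Then $\beta_t=0$, $\bar s=(1+o(1))s$, and $\omega,\nu\to0$. Since $L\ge(1-\alpha-o(1))\log N$ and $r\log N=o(s)$, we have
$$\xi\to0,\qquad\kappa^2=(1+o(1))\,m_*/m.$$
Thus $\rho\le(1+\varepsilon)^{-1/2}+o(1)\le(1-\omega)q$ for large $N$, and the schedule $\theta_t=q^t\theta_0$ satisfies (4). The error bound follows from $2\bar s\le3s$.

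For part 2, we have $m\le(2-\varepsilon)sL$ and $sT=o(N)$. Moreover, $Z\ge N^c$ for some constant $c>0$, while $T^3\log(RN)=N^{o(1)}$. So Theorem 4.2 applies. ∎
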